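# Simultaneous Inference for Marginal Regression on an Initially Empty Transient State with Clustered Multistate Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transient state such as tumor response is usually empty when follow-up begins. The intercept of a time-indexed logistic model for its occupation probability then diverges, and the available theory for wild bootstrap bands and Kolmogorov–Smirnov-type tests does not reach the start of follow-up. In practice, a fixed fraction of the transition times is discarded. We determine how much must be discarded. With $n$ clusters, a band restricted to times when at least $k$ clusters have a member in the state has coverage error $O\{e^{-ck}+(\log n)^{-c}\}$, without Markov assumptions and under informative cluster size. With continuous covariates, the untrimmed test rejects a true null hypothesis with probability tending to one, whereas every fixed $k\ge2$ is valid, with error of exact order $(\log\log n)^{-(k-1)/2}$. A Student calibration reduces this error to a negative power of $\log n$. For a randomized binary treatment, a fixed $k\ge2$ gives a valid test if and only if early occupation by three members of one cluster is asymptotically negligible. This condition holds for a normal random intercept and fails for a bridge-distributed one.

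## 1 Introduction

Multicenter studies of chronic diseases often record each patient's passage through several clinical states. The probability of occupying a transient state, such as tumor response, can be related to covariates by temporal process regression (Fine et al., 2004). Zhou et al. (2022) extended this approach to clustered data with informative cluster size (ICS). They obtained simultaneous confidence bands and a weighted Kolmogorov–Smirnov-type test by applying a wild bootstrap to the estimator divided by its sandwich standard error. Related methods include the nonparametric estimators of Bakoyannis (2021) and the pseudo-value regression of Anyaso-Samuel and Datta (2023).

The test of Zhou et al. (2022) is defined as a supremum over the whole follow-up period, and its theory assumes a bounded regression coefficient. However, nobody is in the tumor response state at randomization, so the intercept tends to $-\infty$ at time zero. The same happens in their simulation model, whose intercept is a multiple of $\log t$. For stability, they recommend using only the times between the 5th and 95th, or the 10th and 90th, percentiles of the observed transitions. This excludes the period in which a treatment first acts. It is natural to ask whether early times must be excluded at all and, if so, how many.

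Earlier work does not answer this question. Standard theory for equal-precision survival bands (Nair, 1984) and distribution regression (Chernozhukov et al., 2013) uses fixed ranges. For the standardized empirical distribution function, the extreme observations are asymptotically negligible (Eicker, 1979; Jaeschke, 1979), which might suggest that no trimming is needed. Bootstrap theory for growing function classes (Chernozhukov et al., 2014a,b, 2016) applies only where the expected number of clusters with a member in the state exceeds a power of $\log n$. In our setting, the recent results of Imai (2026) on studentized suprema have the same restriction. Owen (2007) and Wang (2020) studied a single logistic regression with rare events and independent observations.

The goal of this work is to find the least trimming that gives valid inference. We call a cluster *occupied* when one of its members is observed in the state, and we keep the times at which at least $k$ clusters are occupied. We show that it suffices for $k$ to diverge, however slowly, and that this cannot be improved in general. For continuous covariates, two occupied clusters are necessary and sufficient, and we find the exact order of the coverage error for each fixed $k$. For a binary treatment, we characterize the within-cluster dependence under which a fixed $k$ works. The failures come from a collapse of the sandwich variance. A similar collapse is known for designs with very few treated clusters (MacKinnon and Webb, 2017). Here it is caused by the outcomes, and it occurs even in large balanced designs.

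Section 2 presents the procedures and the theorems. Section 3 applies them to random intercept models, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Assumptions

Let $O_1,\dots,O_n$ be independent and identically distributed clusters, followed on $[0,\tau]$. A generic cluster has $M$ members. Member $j$ has time-invariant covariates $X_j=(1,Z_j^T)^T\in\mathbb R^{p+1}$. Let $A_j(t)$ indicate that this member is alive, at risk and uncensored at time $t$. Let $Y_j(t)\le A_j(t)$ indicate that the member is observed in the transient state of interest. Members of a cluster may be dependent, and their outcomes may depend on $M$.

Write $\langle g\rangle=M^{-1}\sum_{j=1}^Mg_j$ and $f(x)=e^x/(1+e^x)$, and define
$$
U_{t,b}=\big\langle X\{Y(t)-A(t)f(b^TX)\}\big\rangle,\qquad H_{t,b}=\big\langle A(t)\dot f(b^TX)XX^T\big\rangle .
$$
The functional coefficient $\beta_0=(\beta_{00},\dots,\beta_{0p})^T$ satisfies
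$$
E\,U_{t,\beta_0(t)}=0,\qquad t\in(0,\tau].\tag{1}
$$
Equation (1) holds under the marginal logistic model and the missing at random assumption of Zhou et al. (2022), and it is all that we use of them. We abbreviate $U_t=U_{t,\beta_0(t)}$ and $H_t=H_{t,\beta_0(t)}$, and denote the coordinate vectors by $e_0,\dots,e_p$.

Let $D_n(t)$ be the number of clusters occupied at time $t$, and put
$$
\pi(t)=P(\text{the cluster is occupied at some }s\le t),\qquad q_r(t)=P\Big\{\sum_{j=1}^MY_j(t)\ge r\Big\}.
$$

### 2.2 Estimation

The estimator $\hat\beta(t)$ of Zhou et al. (2022) solves $\sum_iU_{t,b}(O_i)=0$ in $b$. We say that it exists when this equation has a unique root. Fix a component $l$ and define
$$
\hat\psi_i(t)=e_l^T\Big\{\sum_{i'=1}^nH_{t,\hat\beta(t)}(O_{i'})\Big\}^{-1}U_{t,\hat\beta(t)}(O_i),\qquad \hat s(t)^2=\sum_{i=1}^n\hat\psi_i(t)^2 .
$$
Thus $\hat s(t)$ is the sandwich standard error. With independent standard normal multipliers $\xi_i$, let
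$$
T_n(t)=\frac{\hat\beta_l(t)-\beta_{0l}(t)}{\hat s(t)},\qquad T_n^*(t)=\frac{\sum_i\xi_i\hat\psi_i(t)}{\hat s(t)}.
$$
We take $0/0$ and the supremum over an empty set to be zero.

For $k\ge1$, let $\mathcal T_{n,k}$ be the set of times $t\in(0,\tau]$ at which $\hat\beta(t)$ exists and $D_n(t)\ge k$. For $\alpha\in(0,1)$, let $\hat c$ be the $1-\alpha$ quantile of $\sup_{\mathcal T_{n,k}}|T_n^*|$ given the data. The confidence band is
$$
\hat\beta_l(t)\pm\hat c\,\hat s(t),\qquad t\in\mathcal T_{n,k}.\tag{2}
$$
Let $\alpha_{n,k}$ be the probability that (2) misses $\beta_{0l}(t)$ at some $t\in\mathcal T_{n,k}$. When $\beta_{0l}\equiv0$, this is the type I error rate of the Kolmogorov–Smirnov-type test. The estimator cannot exist when $D_n(t)=0$, so $k=1$ gives the untrimmed procedure.

We also consider a Student band. Let $\Phi$ be the standard normal distribution function and $\Phi_\nu$ that of Student's law with $\nu$ degrees of freedom. With $\hat c$ computed for $k=2$, the band is
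$$
\hat\beta_l(t)\pm\Phi_{D_n(t)-1}^{-1}\{\Phi(\hat c)\}\,\hat s(t),\qquad t\in\mathcal T_{n,2}.\tag{3}
$$
Its noncoverage probability is denoted by $\alpha_n^{\mathrm S}$. Student corrections for sandwich variances are familiar (Fay and Graubard, 2001), and Imai (2026) discusses this quantile transformation with a common number of degrees of freedom. In (3), the degrees of freedom follow the number of occupied clusters.

### 2.3 Asymptotic Properties

We assume the following regularity conditions.

- **C1.** The covariates are bounded, and $M\le m_0$ for a constant $m_0$. The processes $A_j$ and $Y_j$ are cadlag and have at most $J$ jumps in total in each cluster, for a constant $J$.
- **C2.** The function $\pi$ is continuous, $\pi(0)=0$, and $\pi(t)>0$ for $t>0$. The coefficient $\beta_0$ is right-continuous, satisfies (1), and $\sup_{t\in(0,\tau]}|\beta_0(t)-e_0\log\pi(t)|<\infty$.
- **C3.** The smallest eigenvalues of $E\langle A(t)XX^T\rangle$, $t\in[0,\tau]$, and of $\pi(t)^{-1}E(U_tU_t^T)$, $t\in(0,\tau]$, are bounded away from zero.

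Condition C1 permits repeated visits to the state. Condition C2 says that the slopes are bounded and that the occupation probability is comparable to $\pi(t)$. It places no restriction on the rate at which $\pi$ vanishes.

**Theorem 1.** *Under C1–C3, there are constants $c,C>0$ such that, for each $l\in\{0,\dots,p\}$, all large $n$ and all $1\le k\le\sqrt n$,*
$$
|\alpha_{n,k}-\alpha|\le C\{e^{-ck}+(\log n)^{-c}\}.
$$

In particular, every diverging sequence $k_n\le\sqrt n$ gives asymptotically exact bands. The next two theorems concern fixed $k$. The first is for continuous covariates.

- **C4.** There is a compact convex set $\mathcal Z\subset\mathbb R^p$ with nonempty interior such that, given $M$ and the paths $(A_j,Y_j)_{j\le M}$, the vector $(Z_1,\dots,Z_M)$ has a density on $\mathcal Z^M$ lying between two positive constants. Also, $E\langle|A(t)-A(0)|\rangle\le C\pi(t)^{c_0}$ for some $C,c_0>0$.

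**Theorem 2.** *Suppose that C1–C4 hold and $l\ge1$.*

*(a) Without trimming, $\alpha_{n,1}\to1$.*

*(b) For each fixed $k\ge2$, there are $c_k,C_k>0$ such that, for all large $n$,*
$$
\frac{c_k}{(\log\log n)^{(k-1)/2}}\le\alpha_{n,k}-\alpha\le\frac{C_k}{(\log\log n)^{(k-1)/2}} .
$$

*(c) The Student band satisfies $|\alpha_n^{\mathrm S}-\alpha|=O\{(\log n)^{-c}\}$ for some $c>0$.*

When only one cluster is occupied, the fit removes that cluster's contribution to the sandwich variance of every slope. The standard error then tends to zero, although the estimation error does not. With $d\ge2$ occupied clusters, the statistic has a tail of the same order as Student's law with $d-1$ degrees of freedom. The critical value grows like $(2\log\log n)^{1/2}$, which explains the rate in (b) and motivates (3).

The last theorem concerns the unadjusted test of no treatment effect under simple 1:1 randomization.

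- **C5.** We have $p=l=1$. Given $M$ and the paths $(A_j,Y_j)_{j\le M}$, the $Z_j$ are independent Bernoulli$(1/2)$ variables.

**Theorem 3.** *Suppose that C1–C3 and C5 hold.*

*(a) If $q_3(t)/\pi(t)\to0$ as $t\downarrow0$, then $\alpha_{n,k}\to\alpha$ for every fixed $k\ge2$.*

*(b) Otherwise, there is $C>0$ such that $\limsup_n\alpha_{n,k}\ge\alpha+e^{-Ck}$ for every fixed $k\ge1$. If $\liminf_{t\downarrow0}q_3(t)/\pi(t)>0$, the same bound holds for $\liminf_n\alpha_{n,k}$.*

Part (b) shows that the exponential term in Theorem 1 is sharp up to the constant in the exponent. This failure is due to clustering: if $M\equiv1$, then $q_3=0$ and $\mathcal T_{n,1}=\mathcal T_{n,2}$, so even the untrimmed treatment test is valid.

## 3 Random Intercept Examples

We consider a version of the response model simulated by Zhou et al. (2022), with bounded covariates and a single visit to the state. Let a random intercept $\theta$ and a size $M\in\{3,\dots,m_0\}$ be arbitrarily dependent. Independently of them, take mutually independent covariates $Z_j$ with a common bounded nondegenerate law, standard logistic errors $\epsilon_j$, and exponential times $V_j$ of death or censoring. Set
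$$
A_j(t)=I(t<V_j),\qquad Y_j(t)=A_j(t)\,I(\epsilon_j\le\theta+\log t+\gamma^TZ_j).
$$
Then C1 and the first part of C3 hold, and $\pi$ is continuous with $\pi(t)\asymp Ef(\theta+\log t)$. Conditioning on everything except the $\epsilon_j$ gives $\operatorname{Var}(v^TU_t)\ge c|v|^2E\dot f(\theta+\log t)$.

**Bridge intercept.** The bridge law with parameter $\rho\in(0,1)$ satisfies $Ef(\theta+x)=f(\rho x)$ and has a density of exact order $e^{-\rho|x|}$ (Wang and Louis, 2003). Hence $\beta_0(t)=\rho(\log t,\gamma^T)^T$, $\pi(t)\asymp t^\rho$, and C2 and C3 hold.

Suppose first that $Z_j$ has a density between two positive constants on $\mathcal Z$. Conditioning on $\theta$, $M$, the $V_j$ and the latent response times $t_j$ multiplies this density by $\dot f(\theta+\log t_j+\gamma^Tz)$, up to normalization, and preserves independence. Since $\log\dot f$ is Lipschitz, the density bounds in C4 follow. Also, $E\langle|A(t)-A(0)|\rangle\le Ct$. Thus Theorem 2 applies.

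Suppose instead that $Z_j$ is Bernoulli$(1/2)$ and $\gamma=0$. Then $q_3(t)\ge cP(\theta>-\log t)\ge ct^\rho$. By Theorem 3(b), no fixed $k$ gives a valid treatment test. Together with Theorem 1, this shows that *a deterministic sequence $k_n\le\sqrt n$ gives asymptotically exact bands for every law satisfying C1–C3 if and only if $k_n\to\infty$.*

**Normal intercept.** Keep the binary treatment and $\gamma=0$, and let $\theta$ be normal. Now $Ef(\theta+\log t)\asymp E\dot f(\theta+\log t)\asymp t$, so C2 and C3 hold. Moreover, $q_3(t)\le Ct^3Ee^{3\theta}=o\{\pi(t)\}$. By Theorem 3(a), two occupied clusters suffice.

## 4 Discussion

Trimming is necessary for an initially empty state, but far less is needed than a fixed fraction of the transitions. The relevant count is the number of occupied clusters, and the required threshold depends on the covariates and on early dependence within clusters. These results do not contradict the theorems of Zhou et al. (2022), whose assumptions exclude an initially empty state.

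With $k_n\le\sqrt n$, the test is consistent against every fixed alternative satisfying C1–C3, including effects confined to the period that percentile trimming removes. This follows from (4) and the proof of Lemma 1 below. The price is a critical value that diverges slowly.

We have treated the logit link with bounded time-invariant covariates. Designs that mix discrete and continuous covariates are covered only by Theorem 1, and the Student band is justified only under C4. The results are asymptotic, and we have not run simulations. Choosing $k$ for a trial of a given size would require numerical work.

## References

Anyaso-Samuel, S. and Datta, S. (2023). Adjusting for informative cluster size in pseudo-value-based regression approaches with clustered time to event data. *Statistics in Medicine* 42. arXiv:2210.13410.

Bakoyannis, G. (2021). Nonparametric analysis of nonhomogeneous multistate processes with clustered observations. *Biometrics* 77, 533–546.

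Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *Conference on Learning Theory*.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014a). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42, 1564–1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014b). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics* 42, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications* 126, 3632–3651.

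Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Annals of Statistics* 7, 116–138.

Fay, M. P. and Graubard, B. I. (2001). Small-sample adjustments for Wald-type tests using sandwich estimators. *Biometrics* 57, 1198–1206.

Fine, J. P., Yan, J. and Kosorok, M. R. (2004). Temporal process regression. *Biometrika* 91, 683–703.

Imai, S. (2026). Satterthwaite-type approximation for suprema of studentized empirical processes. arXiv:2612.45061.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Annals of Statistics* 7, 108–115.

MacKinnon, J. G. and Webb, M. D. (2017). Wild bootstrap inference for wildly different cluster sizes. *Journal of Applied Econometrics* 32, 233–254.

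Nair, V. N. (1984). Confidence bands for survival functions with censored data: a comparative study. *Technometrics* 26, 265–275.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research* 8, 761–773.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, H. (2020). Logistic regression for massive data with rare events. *International Conference on Machine Learning*.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 765–775.

Zhou, W., Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2022). Marginal regression on transient state occupation probabilities with clustered multistate process data. arXiv:2209.00804.

## Appendix A: Asymptotic Theory Proofs

Write $P$ also for expectation under the law of a cluster, $\mathbb P_n$ for the empirical measure, and $P_\xi,E_\xi$ for probability and expectation given the data. Put
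$$\Lambda=\log n,\qquad u=(2\log\Lambda)^{1/2}.$$
Throughout, $n$ is large. The positive constants $c,C$ may change between occurrences and do not depend on $n$ or $t$.

### A.1 Preliminaries

A class with envelope $F$ is of *VC type* if its $L^2(Q)$ covering numbers at radius $\epsilon\|F\|_{Q,2}$ are at most $(a_1/\epsilon)^{a_2}$, uniformly in $Q$. All classes below are pointwise measurable by right-continuity. Besides the inequalities of Dudley, Borell and Slepian, we use four published results.

**(P1)** For a VC-type class with envelope $F\le B$ and any $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_g|(\mathbb P_n-P)g|\le C\{(xPF^2/n)^{1/2}+Bx/n\},$$
where $C$ depends only on $a_1,a_2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1; Bousquet, 2002).

**(P2)** Consider a VC-type class of centered functions with unit variance and constant envelope $B$. Let $\ell=a_2\log(n\vee a_1B)$ and $\eta\in(0,1)$. The supremum of the empirical process can be coupled with its Gaussian counterpart so that they differ by at most
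$$C\{B\ell(\eta n)^{-1/2}+B^{1/2}\ell^{3/4}\eta^{-1/2}n^{-1/4}+(B\ell^2/\eta)^{1/3}n^{-1/6}\},$$
except with probability $C(\eta+\Lambda/n)$ (Chernozhukov et al., 2014a, Corollary 2.2).

**(P3)** If $G$ is the finite supremum of the absolute value of a separable centered Gaussian process with unit variance, then $\sup_xP(|G-x|\le\delta)\le4\delta(EG+1)$ (Chernozhukov et al., 2014b, Corollary 2.1).

**(P4)** If the covariances of centered Gaussian vectors $V,V'\in\mathbb R^m$, $m\ge2$, differ entrywise by at most $\Delta$, then for all $x$ and $\delta>0$,
$$P(\max V\le x)\le P(\max V'\le x+\delta)+C\delta^{-1}(\Delta\log m)^{1/2}$$
(Chernozhukov et al., 2016, Theorem 3.2).

The data change at most $Jn$ times. Given the data, $T_n^*$ therefore consists of at most $Jn+1$ centered normal variables with variance at most one, so
$$\hat c\le C\Lambda^{1/2}.\tag{4}$$
By (1), C2 and C3,
$$q_1(t)\ge E\langle Y(t)\rangle=E\langle A(t)f\{\beta_0(t)^TX\}\rangle\ge c\pi(t).\tag{5}$$

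Let $\sigma_t^2$ be the variance of $e_l^T(PH_t)^{-1}U_t$. Set $\phi_t=e_l^T(PH_t)^{-1}U_t/\sigma_t$ and $\hat\phi_t(O_i)=\sqrt n\,\hat\psi_i(t)/\hat s(t)$. For $\lambda>0$, we call $I=\{t:\lambda<n\pi(t)\le2\lambda\}$ a *block*.

**Lemma 1.** *Assume C1–C3. There are constants $c_1,c,C$, the same for all blocks, with the following property. If $0<x\le c_1\lambda$ and $\epsilon=(x/\lambda)^{1/2}$, then outside an event of probability $Ce^{-x}$, for all $t\in I$, the estimator exists, $D_n(t)\ge c\lambda$, and*
$$
|T_n(t)|\le C\sqrt x,\qquad|T_n(t)-\sqrt n\,\mathbb P_n\phi_t|\le Cx/\sqrt\lambda,\qquad\|\hat\phi_t-\phi_t\|_{\mathbb P_n,2}\le C\epsilon .
$$
*Outside the same event, $E_\xi\sup_I|T_n^*|\le C$.*

*Proof.* We may assume that $x\ge1$ and $I\neq\emptyset$. Let $\varpi=\lambda/n$, and let $F$ be $\varpi$ plus the indicator that the cluster has been occupied by time $\sup I$. Then $F\le2$ and $PF\le3\varpi$.

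By C2, a ball $\Theta$ of fixed radius about $e_0\log\varpi$ contains the unit ball about each $\beta_0(t)$, $t\in I$. For $b\in\Theta$, both $f(b^TX)$ and $\dot f(b^TX)$ are of exact order $\varpi$, and $|\ddot f|\le\dot f$. Thus $|U_{t,b}|\le CF$, $|H_{t,b}|\le C\varpi$, and both are $C\varpi$-Lipschitz in $b$. If $J_t$ counts the jumps in the cluster up to $t$, then
$$
Q|U_{t,b}-U_{s,b'}|^2\le C|Q(F^2J_t)-Q(F^2J_s)|+C|b-b'|^2QF^2 .
$$
The function $t\mapsto Q(F^2J_t)$ is monotone and at most $JQF^2$. Hence
$$\mathcal U=\{v^TU_{t,b}:|v|\le C,\ t\in I,\ b\in\Theta\}$$
is of VC type with envelope $CF$ and constants free of the block. The same argument covers the entries of $H_{t,b}$ and $U_{t,b}U_{t,b}^T$, and the indicator of occupation at $t$.

By (P1), outside an event of probability $Ce^{-x}$, we have $|(\mathbb P_n-P)g|\le C\varpi\epsilon$ for all these functions and for $g=F^2$. Take $c_1$ small. Then (5) gives $D_n(t)\ge c\lambda$. By C3 and (1), the eigenvalues of $\mathbb P_nH_{t,b}$ are at least $c\varpi$ on $\Theta$, and $|\mathbb P_nU_t|\le C\varpi\epsilon$.

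The estimating function is the gradient of a concave function with Hessian $-\mathbb P_nH_{t,b}$. It therefore has a unique root, within $C\epsilon$ of $\beta_0(t)$. Taylor expansion gives
$$
\hat\beta_l(t)-\beta_{0l}(t)=\sigma_t\mathbb P_n\phi_t+O(\epsilon^2),\qquad|n\hat\psi_i(t)-\sigma_t\phi_t(O_i)|\le C\epsilon F(O_i)/\varpi .
$$
Since $\sigma_t^2\asymp1/\varpi$, $\mathbb P_nF^2\le C\varpi$ and $\mathbb P_n\phi_t^2=1+O(\epsilon)$, we get $\sqrt n\,\hat s(t)/\sigma_t=1+O(\epsilon)$. The three displayed bounds of the lemma follow.

Finally, $T_n^*(t)=n^{-1/2}\sum_i\xi_i\hat\phi_t(O_i)$ with $\hat\phi_t\in\varpi^{-1/2}\mathcal U$. The envelope of this class has bounded $L^2(\mathbb P_n)$ norm, so Dudley's inequality proves the last claim. ∎

### A.2 Proof of Theorem 1

We split the time axis according to the expected count, as is usual for standardized empirical processes (Eicker, 1979; Jaeschke, 1979). Let $1\le K\le\sqrt n$, $r_0=\lceil20\log_2\Lambda\rceil$ and $L=2^{r_0}K$. There are three periods.

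- The *early period* is $\mathcal S=\{t>0:n\pi(t)\le K\}$.
- The *middle period* is $\{t:K<n\pi(t)\le L\}$. It consists of $r_0\le Cu^2$ blocks.
- The *late period* is $\mathcal L=\{t:n\pi(t)>L\}$. The number of its blocks is of exact order $\Lambda$.

A cluster is *early* if it is occupied at some time in $\mathcal S$. The number $N$ of early clusters is binomial with mean $K$, so $P(N\ge3K)\le e^{-K}$.

For either band, let $\mathcal M$ be the event that it misses $\beta_{0l}$ somewhere, and $\mathcal M_0$ the event that it does so in $\mathcal S$. Define
$$
\mathcal A=\Big\{E_\xi\sup_{\mathcal S\cap\mathcal T_{n,k}}|T_n^*|\le u/4\Big\},\qquad\varepsilon_n=C(e^{-cK}+\Lambda^{-c}).
$$

**Lemma 2.** *Assume C1–C3 and $k\le3K$. The following statements hold with constants free of $k$ and $K$.*

*(a) Outside an event of probability $\varepsilon_n$, we have $\hat c\ge u/2$, and also $\hat c\le2u$ on $\mathcal A$.*

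*(b) $P(\mathcal M)\le\alpha+P(\mathcal M_0)+\varepsilon_n$.*

*(c) Suppose that $\mathcal E$ is empty, or that $K\le\Lambda$ and $\mathcal E$ is determined by the indices and data of the early clusters. Then*
$$P(\mathcal M)\ge\alpha+(1-\alpha)P(\mathcal E)-P(\mathcal E\setminus\mathcal M)-P(\mathcal A^c)-\varepsilon_n .$$

*Proof. Step 1: the Gaussian supremum.* Let $G$ be the supremum over $\mathcal L$ of the absolute value of a centered Gaussian process with covariance $P\phi_s\phi_t$. Its expected supremum on each block is bounded, by Dudley's inequality. Borell's inequality gives $P(G>C+y)\le C\Lambda e^{-y^2/2}$, and hence $EG\le Cu$.

The bound $|\phi_t|\le CF/\sqrt\varpi$ shows that $|P\phi_s\phi_t|\le\delta_r:=C2^{-r/2}$ for times at least $r$ blocks apart. Choose one time from every $r$th block. By Slepian's inequality, $G$ stochastically dominates
$$(1-\delta_r)^{1/2}\max_{1\le i\le c\Lambda/r}\xi_i+\delta_r^{1/2}\xi_0 ,$$
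where the $\xi_i$ are independent standard normal. As $r$ is arbitrarily large, $G/u\to1$ in probability, uniformly in $K$. The quantiles $c^-\le c^+$ of $G$ at levels $1-\alpha\mp\Lambda^{-1/20}$ therefore lie in $[3u/4,3u/2]$.

*Step 2: the late period.* Apply Lemma 1 with $x=\Lambda$ to every late block. Except with probability $C\Lambda/n$, we have $D_n\ge cL$ on $\mathcal L$, so $\mathcal L\subset\mathcal T_{n,k}$, and $\sup_{\mathcal L}|T_n|$ is within $\Lambda^{-2}$ of
$$W=\sup_{t\in\mathcal L}|\sqrt n\,\mathbb P_n\phi_t| .$$
The class $\{\pm\phi_t:t\in\mathcal L\}$ is of VC type with constant envelope $B=C(n/L)^{1/2}$, $a_1\le C\Lambda$ and $a_2\le C$. By (P2) with $\eta=1/\Lambda$ and by (P3), the Kolmogorov distance between $W$ and $G$ is at most $C/\Lambda$.

For two late blocks, the products $\phi_s\phi_t$ form a VC-type class whose envelope has supremum and second moment at most $Cn/L$. By (P1) and Lemma 1, except with probability $C\Lambda^2/n$,
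$$\sup_{s,t\in\mathcal L}|\mathbb P_n\hat\phi_s\hat\phi_t-P\phi_s\phi_t|\le\Lambda^{-9}.$$
Take a deterministic $1/n$-net of $\{\phi_t:t\in\mathcal L\}$ in $L^2(P)$ with at most $n^C$ points. By Dudley's inequality, restricting $G$ to this net changes it by at most $C\Lambda/n$ in mean. Add one time from each maximal subinterval of $\mathcal L$ on which the data are constant, so that $\sup_{\mathcal L}|T_n^*|$ is attained on the enlarged net. Now (P4) with $\delta=\Lambda^{-2}$, together with (P3), shows that the conditional law of $\sup_{\mathcal L}|T_n^*|$ is within Kolmogorov distance $C/\Lambda$ of the law of $G$.

*Step 3: independence from the early clusters.* Suppose that $K\le\Lambda$. Replace each early cluster by an independent cluster conditioned not to be early. The new sample is independent of the indices and data of the early clusters. Its statistic $W'$ satisfies $E|W-W'|\le2BK/\sqrt n\le C\Lambda^{-9}$. By Markov's inequality, Step 2 and (P3),
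$$\sup_x|P(\mathcal E^c,W>x)-P(\mathcal E^c)P(G>x)|\le C/\Lambda .\tag{6}$$
For empty $\mathcal E$, (6) holds for every $K$ by Step 2.

*Step 4: the middle period.* Apply Lemma 1 with $x=\min(c_1\lambda,c_2u^2)$, where $c_2$ is so small that $C\sqrt x\le u/2$. The exceptional probabilities sum to at most
$$C\sum_{r\ge0}e^{-c_12^rK}+Cu^2e^{-c_2u^2}\le\varepsilon_n .$$
Outside these events, $|T_n|\le u/2$ throughout the middle period. By Borell's inequality, $|T_n^*|$ exceeds $u/2$ there with conditional probability at most $Cu^2e^{-(u/2-C)^2/2}\le\Lambda^{-1/16}$. On $\mathcal A$, the same inequality gives the bound $e^{-u^2/32}=\Lambda^{-1/16}$ for $\mathcal S\cap\mathcal T_{n,k}$.

*Step 5: conclusion.* Outside the exceptional events, Steps 2 and 4 give $\hat c\ge c^-$, and also $\hat c\le c^+$ on $\mathcal A$. This proves (a).

For $x\ge0$, we have $0\le\Phi(x)-\Phi_\nu(x)\le C/\nu$. The multiplier in (3) is therefore at least $\hat c$. When $\hat c\le2u$, it is at most $\hat c+\Lambda^{-2}$ on $\mathcal L$, because $D_n\ge c\Lambda^{20}$ there and $\Phi(\hat c+\Lambda^{-2})-\Phi(\hat c)\ge\Lambda^{-7}$.

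For either band, a miss outside $\mathcal S$ thus forces $W>c^--\Lambda^{-2}$. This proves (b), by Step 2 and (P3). On $\mathcal A$, the event $W>c^++2\Lambda^{-2}$ forces a miss. Splitting $\mathcal M$ according to $\mathcal E$ and using (6) and (P3) proves (c). ∎

To prove Theorem 1, we may assume $k\ge3$ by enlarging $C$. Take $K=k/3$. On $\{N<k\}$, the set $\mathcal S\cap\mathcal T_{n,k}$ is empty, so $\mathcal A$ holds and $\mathcal M_0$ does not. Since $P(N\ge k)\le e^{-k/3}$, Lemma 2 with $\mathcal E=\emptyset$ completes the proof. ∎

### A.3 Proof of Theorem 2

Take $K=c_*u^2$, where $c_*\in(0,1]$ will be chosen below. Then $\varepsilon_n\le C\Lambda^{-c}$. Let $\mathcal H$ be the $\sigma$-field generated by all cluster sizes and all paths $A,Y$.

The measure $\mu(\cdot)=E\langle A(0)I(Z\in\cdot)\rangle$ has mass at most one and a density between positive constants on $\mathcal Z$. Let $\kappa(\gamma)=\log\int e^{\gamma^Tz}d\mu(z)$. Its gradient is a diffeomorphism from $\mathbb R^p$ onto the interior of $\mathcal Z$ (Brown, 1986, Chapter 3). Denote the inverse by $g$. Put $\Sigma(z)=\nabla^2\kappa\{g(z)\}$, and let $w(z)=\nabla g_l(z)$, which is the $l$th column of $\Sigma(z)^{-1}$.

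At a time with $d=D_n(t)\ge1$, label the occupied clusters $1,\dots,d$. For such a cluster, let $y_i$ be its value of $\langle Y(t)\rangle$, and let $z_i$ be the mean covariate of its members in the state. Define
$$
y=\sum_{i\le d}y_i,\qquad\omega_i=y_i/y,\qquad\bar z=\sum_{i\le d}\omega_iz_i,\qquad\zeta_i=\omega_i\,w(\bar z)^T(z_i-\bar z),
$$
with $\zeta_i=0$ for unoccupied clusters. Note that $\omega_i\ge1/(m_0d)$. Given $\mathcal H$, the weights are fixed and the $z_i$ are independent. By C4, their densities are uniformly bounded above, and uniformly bounded below on each compact subset of the interior of $\mathcal Z$.

The next lemma is a quantitative version of the limit found by Owen (2007), extended to the sandwich contributions.

**Lemma 3.** *Outside an event of probability $C\Lambda^{-c}$, we have $N<3K$, and at every $t\in\mathcal S$ with $D_n(t)\ge1$ the estimator exists and*
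$$|\hat\beta_l(t)-g_l(\bar z)|+|\hat\psi(t)-\zeta|\le n^{-c},$$
*where the last norm is the Euclidean norm in $\mathbb R^n$.*

*Proof.* Let $\delta=\Lambda^{-1/4}$. Except with probability $e^{-K}+CK\delta$, we have $N<3K$, and all covariates in early clusters are at distance at least $\delta$ from the boundary of $\mathcal Z$. By convexity, so is every $\bar z$.

The vector $g(\bar z)$ minimizes $\kappa(\gamma)-\gamma^T\bar z$, whose value at zero is nonpositive. Integrating only over the ball of radius $\delta/4$ about $\bar z+3\delta\gamma/(4|\gamma|)$ gives
$$\kappa(\gamma)-\gamma^T\bar z\ge\delta|\gamma|/2+\log(c\delta^p).$$
Hence $|g(\bar z)|\le C\delta^{-1}\log(1/\delta)$, and $\vartheta^*=(\log y-\kappa\{g(\bar z)\},\,g(\bar z))$ has norm at most $\Lambda^{1/3}$.

Write $b=\vartheta-\Lambda e_0$ with $|\vartheta|\le\Lambda^{1/2}$, and let $\Psi(\vartheta)=\int e^{\vartheta^T(1,z)}d\mu(z)$. Both $nf(b^TX)$ and $n\dot f(b^TX)$ equal $e^{\vartheta^TX}+O(n^{-1+o(1)})$. After division by $e^{C\sqrt\Lambda}=n^{o(1)}$, the entries of $\langle A(t)XX^Te^{\vartheta^TX}\rangle$ are bounded and Lipschitz in $\vartheta/\sqrt\Lambda$. As in Lemma 1, they form a VC-type class with fixed constants. By (P1) and the last part of C4, except with probability $C/n$,
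$$
\sum_iU_{t,b}(O_i)=y(1,\bar z)-\nabla\Psi(\vartheta)+O(n^{-c}),\qquad\sum_iH_{t,b}(O_i)=\nabla^2\Psi(\vartheta)+O(n^{-c}),
$$
uniformly in $t\in\mathcal S$ and $\vartheta$.

Now $\nabla\Psi(\vartheta^*)=y(1,\bar z)$, and the eigenvalues of $\nabla^2\Psi$ are at least $e^{-C\sqrt\Lambda}$. By concavity there is a unique root, within $n^{-c}$ of $\vartheta^*$ after reducing $c$. Moreover,
$$
\nabla^2\Psi(\vartheta^*)=y\begin{pmatrix}1&\bar z^T\\ \bar z&\Sigma(\bar z)+\bar z\bar z^T\end{pmatrix},\qquad e_l^T\{\nabla^2\Psi(\vartheta^*)\}^{-1}y_i(1,z_i)=\zeta_i .
$$
At the root, $U_{t,\hat\beta}(O_i)$ differs by $O(n^{-1+o(1)})$ from $y_i(1,z_i)$ for occupied clusters, and from zero for the others. Squaring and summing the errors over the $n$ clusters proves the claim. ∎

Let $v=w(\bar z)/|w(\bar z)|$ and $R^2=\sum_{i\le d}\{v^T(z_i-\bar z)\}^2$.

**Lemma 4.** *For all interior points $z$, we have $1+|g_l(z)|\le C|w(z)|$. For $d\ge2$ and $\epsilon>0$,*
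$$P(R\le\epsilon\mid\mathcal H)\le(C\epsilon/\sqrt d)^{d-1},$$
*where $C$ does not depend on $d$.*

*Proof.* Put $\gamma=g(z)$. We first show that $\gamma^T\Sigma\gamma\le C$, a bound of the type proved by Bubeck and Eldan (2015) for uniform measures. Let $z^*$ maximize $\gamma^Tx$ over $\mathcal Z$, and set $h(x)=\gamma^T(z^*-x)\ge0$. The quantity $\gamma^T\Sigma\gamma$ is the variance of $h$ under the law proportional to $e^{-h}d\mu$, so
$$
\gamma^T\Sigma\gamma\le C\,\frac{\int_{\mathcal Z}h^2e^{-h}dx}{\int_{\mathcal Z}e^{-h}dx}\le C\,\frac{\int_{\mathcal Z}e^{-h/2}dx}{\int_{\mathcal Z}e^{-h}dx}\le C2^p .
$$
The last step uses the map $x\mapsto(x+z^*)/2$, which halves $h$ and sends $\mathcal Z$ into itself. Since $\Sigma$ is bounded, $|\Sigma\gamma|\le C$. Therefore $|g_l(z)|=|w^T\Sigma\gamma|\le C|w|$ and $1=|\Sigma w|\le C|w|$.

For the second claim, use the coordinates $(\bar z,z_1-\bar z,\dots,z_{d-1}-\bar z)$. Their conditional density is at most $C^d\omega_d^{-p}\le C^d(m_0d)^p$. For fixed $\bar z$, the direction $v$ is fixed. The event $R\le\epsilon$ confines the $d-1$ components along $v$ to a ball of volume at most $(C\epsilon/\sqrt d)^{d-1}$. The remaining coordinates range over a set of volume at most $C^d$. Multiplying these bounds proves the claim. ∎

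**Part (a).** Let $t_1$ be the first time that any cluster is occupied. With probability tending to one, $t_1\in\mathcal S$. Continuity of $\pi$ excludes ties between clusters, so $D_n(t_1)=1$ and $\zeta=0$. By Lemma 3 and (4), the band at $t_1$ has half-width $o_p(1)$ and center $g_l(z_1)+o_p(1)$.

The gradient of $g_l$ never vanishes, so the image under $g_l$ of Lebesgue measure on $\mathcal Z$ is finite and has no atoms. Given $\mathcal H$, the value $\beta_{0l}(t_1)$ is fixed and $z_1$ has a bounded density. Thus $|g_l(z_1)-\beta_{0l}(t_1)|$ is bounded away from zero in probability, which proves (a).

**Upper bounds in (b) and (c).** A *spell* is a maximal subinterval of $\mathcal S$ on which all the $Y$ processes are constant and $D_n\ge1$. Spells are determined by $\mathcal H$, and there are at most $JN$ of them. The quantities $d$, $\bar z$, $\zeta$ and $R$ are constant on each spell.

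Let $N_d$ count the spells with $d$ occupied clusters. Each begins at a jump of a $Y$ process in some cluster, at a time $t$ when at most $d$ other clusters are occupied. The number $D'$ of other occupied clusters at a given time $t$ is binomial and independent of the jumping cluster. By (5),
$$P(D'\le d)\le2^dE2^{-D'}\le2^de^{-cn\pi(t)} .$$
The jump occurs no earlier than the cluster's first occupation time, whose distribution function on $[0,\tau]$ is $\pi$. Hence
$$EN_d\le nJ2^d\int_0^1e^{-cnx}dx\le C2^d .\tag{7}$$

Let $\Omega_0$ be the event that the conclusions of Lemma 3 hold and that $R>1/\Lambda$ on every spell with $d\ge2$. By Lemma 4, $P(\Omega_0^c)\le C\Lambda^{-c}+CK/\Lambda$. On $\Omega_0$, these spells satisfy
$$|\zeta|\ge|w(\bar z)|R/(m_0d)\ge c/(K\Lambda).$$
Lemmas 3 and 4 then give $\hat s\ge|\zeta|/2$ and $|T_n|\le Cd/R$ throughout each such spell.

On $\Omega_0$, the unit vectors $\hat\psi/|\hat\psi|$ and $\zeta/|\zeta|$ also differ by at most $n^{-c}$ on these spells. The second vector takes at most $3JK$ values, and the difference takes at most $Jn+1$ values. For $k\ge2$, it follows that
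$$E_\xi\sup_{\mathcal S\cap\mathcal T_{n,k}}|T_n^*|\le C\sqrt{\log K}+Cn^{-c}\sqrt\Lambda\le u/4 .$$
Thus $\Omega_0\subset\mathcal A$.

Let $x_d=u/2$ for band (2), and $x_d=\Phi_{d-1}^{-1}\{\Phi(u/2)\}$ for band (3). Lemma 2(a), Lemma 4 and (7) give
$$
P(\mathcal M_0)\le C\Lambda^{-c}+C\sum_{k\le d<3K}2^d\min\{1,C_1\sqrt d/x_d\}^{d-1},\tag{8}
$$
where $C_1$ does not depend on $c_*$.

For band (2), choose $c_*$ with $4C_1\sqrt{3c_*}\le1/2$. The $d$th term in (8) is then at most $2(4C_1\sqrt d/u)^{k-1}2^{k-d}$, so the sum is $O(u^{-(k-1)})$. Since $\Lambda^{-c}=o(u^{-(k-1)})$, Lemma 2(b) gives the upper bound in (b).

For band (3), represent a Student variable as $t_\nu=\xi_0/(\nu^{-1}\sum_{i=1}^\nu\xi_i^2)^{1/2}$. Then
$$
P(|t_\nu|>x)\ge P(|\xi_0|>\sqrt\nu)\,P\Big(\max_{1\le i\le\nu}|\xi_i|\le\sqrt\nu/x\Big)\ge c^\nu\min(1,\sqrt\nu/x)^\nu .
$$
The $d$th term in (8) is therefore at most $C^d\{1-\Phi(u/2)\}\le C^d\Lambda^{-1/4}$. Since $C^{3K}=\Lambda^{6c_*\log C}$, the sum is $O(\Lambda^{-1/8})$ for small $c_*$. Lemma 2(b), and Lemma 2(c) with $\mathcal E=\emptyset$, prove (c).

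**Lower bound in (b).** Constants may now depend on $k$. Choose $t_n$ with $n\pi(t_n)=1$. By (5), $P\{D_n(t_n)=k\}\ge c$. Since $g$ is onto, there is a closed ball $B_0$ in the interior of $\mathcal Z$ on which $g_l\ge1+\sup_t|\beta_{0l}(t)|$.

Let $\mathcal E$ be the event that, at $t_n$, exactly $k$ clusters are occupied and
$$
\bar z\in B_0,\qquad|z_i-\bar z|\le r,\qquad|v^T(z_i-\bar z)|\le\eta/u\qquad(i<k).
$$
Fix $r$ so small that these constraints keep all $k$ points in a fixed compact subset of the interior of $\mathcal Z$. In the coordinates of Lemma 4, the density is bounded below on this set, and the set has volume at least $c(\eta/u)^{k-1}$. Hence $P(\mathcal E)\ge c(\eta/u)^{k-1}$.

Because $\sum_i\zeta_i=0$, we have $|\zeta|\le C\eta/u$ on $\mathcal E$. For a small fixed $\eta$, Lemma 3 gives $|T_n(t_n)|>2u$ on $\mathcal E\cap\Omega_0$. By Lemma 2(a), $P(\mathcal E\setminus\mathcal M)\le C\Lambda^{-c}$. Lemma 2(c) now gives $\alpha_{n,k}-\alpha\ge cu^{-(k-1)}$. ∎

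### A.4 Proof of Theorem 3

Under C5, $\beta_{01}\equiv0$. Fix $K\ge k$. We let $n\to\infty$ first and then $K\to\infty$.

For $z\in\{0,1\}$, let $y_{iz}$ and $a_{iz}$ be the values in cluster $i$ of $\langle Y(t)I(Z=z)\rangle$ and $\langle\{A(t)-Y(t)\}I(Z=z)\rangle$. Let $y_z$ and $a_z$ be their sums over clusters. The estimator exists exactly when all four sums are positive. Direct calculation then gives
$$
\hat\beta_1=\log\frac{y_1}{y_0}-\log\frac{a_1}{a_0},\qquad\hat\psi_i=\zeta_i-\chi_i,\qquad\zeta_i=\frac{y_{i1}}{y_1}-\frac{y_{i0}}{y_0},\qquad\chi_i=\frac{a_{i1}}{a_1}-\frac{a_{i0}}{a_0}.
$$

On $\mathcal S$, we have $m(t):=E\langle A(t)-Y(t)\rangle\ge c$. By C5, $Ea_{iz}=m(t)/2$ and $E(a_{i1}-a_{i0})^2\ge m(t)/m_0$. These bounded processes are of VC type, as in Lemma 1. By (P1), $\sup_{\mathcal S}|\log(a_1/a_0)|=O_p(n^{-1/2})$. By (P1) and Dudley's inequality, with probability tending to one,
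$$c\le n|\chi|^2\le C\ \text{ on }\mathcal S,\qquad E_\xi\sup_{\mathcal S}|\xi^T\chi|\le Cn^{-1/2}.$$

On $\{N<3K\}$, the array $(y_{iz})$ of the early clusters takes values in a finite set that does not depend on $n$. Thus $|\log(y_1/y_0)|\le C_K$, and either $\zeta=0$ or $|\zeta|\ge c_K$, for constants depending on $K$. Each time in $\mathcal S\cap\mathcal T_{n,k}$ is of one of three types, with bounds that are uniform over such times.

1. If $\zeta\ne0$, then $\hat s\ge c_K/2$ with probability tending to one, and $T_n=O_p(1)$.
2. If $\zeta=0$ and $y_1=y_0$, then $\hat s\asymp n^{-1/2}$ and $\hat\beta_1=O_p(n^{-1/2})$, so $T_n=O_p(1)$.
3. If $\zeta=0$ and $y_1\ne y_0$, then $|T_n|\ge c_K\sqrt n$ with probability tending to one. By (4), the band misses.

In all three cases, $|T_n^*|\le C_K(\sum_{i\text{ early}}|\xi_i|+\sqrt n\,|\xi^T\chi|)$. Hence $P(\mathcal A^c)\le e^{-K}+o(1)$.

**Part (a).** At a time of type 3, every occupied cluster has $y_{i1}/y_{i0}=y_1/y_0\notin\{0,1,\infty\}$. Its members in the state come from both arms in unequal numbers, so there are at least three of them. Since $k\ge2$, two clusters simultaneously have at least three members in the state.

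When this first happens for a pair of clusters, one of the two jumps. The expected total number of jumps of the $Y$ processes in $\mathcal S$ is at most $JK$. By independence between clusters, a time of type 3 occurs with probability at most
$$JK\,n\sup_{\mathcal S}q_3\le JK^2\sup_{\mathcal S}(q_3/\pi)\to0 .$$
Since $u\to\infty$, Lemma 2(a) gives $\limsup_nP(\mathcal M_0)\le Ce^{-cK}$. Parts (b) and (c) of that lemma yield $\limsup_n|\alpha_{n,k}-\alpha|\le Ce^{-cK}$, and $K$ is arbitrary.

**Part (b).** There are times $t_m\downarrow0$ and an integer $r\in\{3,\dots,m_0\}$ such that a cluster has exactly $r$ members in the state at $t_m$ with probability at least $c\pi(t_m)$. By C5, exactly one of them is treated with conditional probability $r2^{-r}$.

Take $n=\lfloor k/\pi(t_m)\rfloor$, so that $t_m\in\mathcal S$. Let $\mathcal E$ be the event that exactly $k$ clusters are occupied at $t_m$, each with $r$ members in the state of whom exactly one is treated. With $c$ free of $k$,
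$$
P(\mathcal E)\ge\binom nk\{c\pi(t_m)\}^k\{1-\pi(t_m)\}^n\longrightarrow\frac{(ck)^ke^{-k}}{k!}\ge(c/e)^k .
$$
On $\mathcal E$, we have $\zeta=0$ and $y_1/y_0=1/(r-1)$, so $t_m$ is of type 3. Thus $P(\mathcal E\setminus\mathcal M)\le e^{-K}+o(1)$. Applying Lemma 2(c) and letting $K\to\infty$ gives
$$\limsup_n\alpha_{n,k}\ge\alpha+(1-\alpha)(c/e)^k\ge\alpha+e^{-Ck}.$$
If $\liminf_{t\downarrow0}q_3(t)/\pi(t)>0$, the same argument applies for every large $n$ at a time with $n\pi(t)=k$, with $r$ allowed to depend on $n$. This gives the bound for the limit inferior. ∎
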